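# Weisfeiler and Leman Run Out of Names: Tight Trade-offs Between Node Labels and Dimension in Temporal Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heeg, Sauer, Mutzel and Scholtes test whether two temporal graphs have the same time-respecting paths by running the Weisfeiler-Leman (WL) algorithm on their augmented event graphs. Their test is one-sided. It can be strengthened by raising the dimension $k$ or by giving each of the $n$ nodes one of $q$ labels. We determine, up to constant factors, when these measures make it complete. The required dimension is $\Theta(1+n/q)$ if the labels are chosen optimally for each input, and $\Theta(1+n/\sqrt q)$ if they are random. The lower bounds hold for temporal stars with distinct timestamps. The upper bounds hold for any number of events. For ordinary message passing the threshold is exact: we construct two non-isomorphic temporal graphs that become indistinguishable as soon as any two nodes share a label.

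## 1 Motivation

The order of interactions in a temporal graph determines which nodes can influence each other. Heeg et al. [8] capture this with *time-respecting path isomorphism*. They reduce it to static isomorphism of the *augmented event graph*, which has a vertex for each node and each timestamped edge. This yields a WL test and a message passing architecture of the same power.

The test can fail on very small inputs. Suppose Ann and Ben communicate through an operator. In one temporal graph, Ann's message is returned to Ann, and much later Ben's message is returned to Ben. In another, each message is forwarded to the other person. Only in the second graph can Ann influence Ben, yet the test sees no difference. Giving Ann and Ben different labels repairs this, as does raising the dimension.

How much of these two resources is needed in general? Bounds for static graphs do not answer this. The number of events is not bounded in terms of $n$, so node labels may reach only a vanishing fraction of the augmented event graph. Our contributions are:

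- We construct pairs of temporal stars that require dimension $\Omega(n/q)$ under **every** labeling with $q$ values. For random labels, the bound rises to $\Omega(n/\sqrt q)$.
- We prove matching upper bounds for all temporal graphs. Thus dimension $k\le n$ needs $\log_2(n/k)\pm O(1)$ chosen bits per node, or $2\log_2(n/k)\pm O(1)$ random bits.
- We show that the test of [8] needs all $n$ labels to be distinct. Even individualizing $n-2$ nodes in every possible way leaves it incomplete.

## 2 Related Work

Souza et al. [18] and Wałęga and Rawson [20] study temporal message passing under isomorphisms that preserve timestamps or their differences. Madathil et al. [12] characterize an order-based isomorphism by homomorphism counts. Kammer et al. [10] use 2-WL for temporal exploration. Heeg et al. [8] do not quantify the incompleteness of their test.

For unlabeled static graphs, the worst-case dimension is linear by the construction of Cai, Fürer and Immerman [5]; see [11, 17] for upper bounds on the constant. Labels have been added at random [1, 16], by pooling over assignments [6, 13], and in combination with $k$-WL [21]. The closest quantitative result is due to Nerem et al. [14]. They give static graphs on which one run of 1-WL needs $q=\Omega(n^{1/10})$ random labels, and note that $O(n^2)$ suffice. We know of no earlier trade-off between labels and dimension for temporal graphs.

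Our lower bound replaces the bits of the construction in [5] by signs of permutations, and uses the usual strategy of moving a twist [5, 7]. Our upper bound borrows the repeated individualization of small color classes [15] and the notion of support from symmetric computation [2, 3].

## 3 Preliminaries

Fix a waiting time $\delta\in\mathbb N$, $\delta\ge1$. No constant below depends on $\delta$.

**Definition 1 (Augmented event graph [8]).** A temporal graph $G$ consists of a finite node set $V$ and a finite set of *events* $(u,v;t)\in V\times V\times\mathbb N$. We write $(u,v;t)\to(v,w;t')$ if $1\le t'-t\le\delta$. These arcs form the *event graph*. The graph $G^{\rm aug}$ adds the nodes as a second sort of vertices, with arcs $u\to e\to v$ for each event $e=(u,v;t)$.

We write $G\cong H$ if $G^{\rm aug}$ and $H^{\rm aug}$ are isomorphic. By [8, Theorem 1], this is time-respecting path isomorphism.

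A *labeling* is a map on $V$, and a *$q$-labeling* takes values in $[q]$. Events are not labeled. We write $(G,\chi)\equiv_k(H,\psi)$ if $k$-WL does not distinguish the labeled augmented event graphs.

Equivalently, the two structures satisfy the same sentences of $C^{k+1}$, first-order logic with counting and $k+1$ variables [5]. This holds if and only if Duplicator wins the bijective game with $k+1$ pebble pairs [9]. In each round, Spoiler lifts a pair, Duplicator chooses a bijection, and Spoiler places the pair on a vertex and its image. Duplicator must maintain a partial isomorphism. For temporal graphs without loops, $\equiv_1$ is equivalence under the directed WL test of [8].

## 4 Node Labels in Temporal Graphs

**Definition 2 (Certifying labeling).** A labeling $\chi$ *$k$-certifies* $G$ if $(G,\chi)\equiv_k(H,\psi)$ implies $G\cong H$ for all $H$ and $\psi$.

- $K(n,q)$ is the least $k\ge1$ such that every temporal graph on $n$ nodes is $k$-certified by some $q$-labeling.
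- $R(n,q)$ is the least $k\ge1$ such that every such graph is $k$-certified by a uniformly random $q$-labeling with probability at least $1/2$.

**Theorem 1.** $K(n,q)=\Theta(1+n/q)$ *and* $R(n,q)=\Theta(1+n/\sqrt q)$.

This follows from the next two theorems.

**Theorem 2 (Lower bounds).** *There is $\varepsilon>0$ such that, in each of the following cases, there are temporal graphs $G_0\not\cong G_1$ on the same $n$ nodes with the stated property.*

1. *If $1\le k\le\varepsilon n/q$: every $q$-labeling $\chi$ satisfies $(G_0,\chi)\equiv_k(G_1,\chi)$.*
2. *If $1\le k\le\varepsilon n/\sqrt q$: there is a permutation $\chi\mapsto\chi'$ of the $q$-labelings such that at least three quarters of them satisfy $(G_0,\chi)\equiv_k(G_1,\chi')$.*

*Each graph has distinct timestamps, and its event graph is a disjoint union of paths. Both have the same time-aggregated graph, a star plus isolated nodes.*

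*Proof sketch.* Each variable of a parity system is represented by a group of leaves. Its value is the sign of the order in which a time-respecting path visits the group. Two leaves with equal labels can be exchanged, which flips this sign. Such leaves always exist in a group of size $q+1$. Under random labels they usually exist in a group of size $\Theta(\sqrt q)$. (Full proof in Appendix A.) ∎

**Theorem 3 (Upper bounds).** $K(n,q)=O(1+n/q)$ *and* $R(n,q)=O(1+n/\sqrt q)$.

*Proof sketch.* We gather nodes into blocks of size at most $s$. Labels order each block and tell apart the blocks of any WL class with fewer than $s$ members. A potential argument shows that, after marking $O(n/s)$ vertices, a few more marks achieve little. We prove that the remaining blocks of each class are then fully interchangeable, which allows the graph to be recovered by counting. This needs $O(s)$ chosen labels. With about $s^2$ random labels, the expected number of harmful collisions is $O(n/s)$, and further marks repair them. (Full proof in Appendix B.) ∎

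These theorems also settle relational pooling [13], where one takes the multiset of $k$-WL outputs over all $q$-labelings. This invariant is complete for $k\ge K(n,q)$ and incomplete for $k\le\varepsilon n/q$.

## 5 Message Passing with One Missing Label

The architecture of [8] is bounded by the case $k=1$, where we obtain the exact threshold.

**Theorem 4.** *For every $n\ge3$ there are loop-free temporal graphs $G_0\not\cong G_1$ on the same $n$ nodes, each with distinct timestamps, such that $(G_0,\chi)\equiv_1(G_1,\chi)$ for every non-injective labeling $\chi$. Moreover, $K(n,q)=1$ if and only if $q\ge n$.*

*Proof sketch.* Each maximal time-respecting path makes one binary choice for every pair of nodes. The two graphs differ in the parity of these choices. One collision hides one choice and therefore hides the parity. (Full proof in Appendix C.) ∎

## 6 Conclusion

WL on augmented event graphs becomes complete once $kq$ reaches order $n$ for chosen labels, or $k\sqrt q$ reaches order $n$ for random labels. In particular, raising the dimension to any constant saves only a constant number of bits per node over unique identifiers.

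**Limitations and Open Issues.** The graphs of Theorem 2(1) have at most $2n((q+1)!)^3$ events. This is linear in $n$ for constant $q$ and polynomial for $q=O(\log n/\log\log n)$, but not beyond. The graphs of Theorem 4 also have superpolynomial size. We do not determine the trade-off under a bound on the number of events. Our lower bounds use a finite waiting time and unlabeled events, and our upper bounds do not limit the number of WL rounds.

## A Proof of the Lower Bounds

The *chain* of a walk $v_0\dots v_\ell$ consists of events $(v_0,v_1),\dots,(v_{\ell-1},v_\ell)$ whose consecutive timestamps differ by exactly $\delta$. We place different chains more than $\delta$ apart in time. Each chain is then a component of the event graph and is a directed path. We identify an event with its walk and its position.

**Construction.** There is $\eta>0$ such that, for every even $N\ge4$, some simple cubic graph $X$ on $N$ vertices has at least $\eta|S|$ edges leaving each set $S$ with $|S|\le N/2$ [4]. Deleting fewer than $\eta N/2$ edges leaves a component with more than $N/2$ vertices, called the *giant*. Otherwise the boundaries of the components would have total size at least $\eta N$.

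Take a center $c$ and, for each edge $a$ of $X$, a *group* $L_a$ of $b\ge2$ leaves. Choose $N$ as the largest even number with $1+3Nb/2\le n$, and pad with isolated nodes. A reference order on $L_a$ gives each ordering of $L_a$ a sign in $\mathbb F_2$.

For $\alpha\in\mathbb F_2^{V(X)}$, define $G[\alpha]$ as follows. At each vertex $x$, list its edges in a fixed order $a_1,a_2,a_3$. For every triple of orderings of $L_{a_1},L_{a_2},L_{a_3}$ whose signs sum to $\alpha(x)$, concatenate them to $v_1\dots v_{3b}$ and add the chain of
$$c\,v_1\,c\,v_2\,c\cdots v_{3b}\,c.$$
Every vertex contributes $(b!)^3/2$ chains, so the time-aggregated graph does not depend on $\alpha$.

For $P\in\mathbb F_2^{E(X)}$, let $\partial P(x)=\sum_{a\ni x}P_a$. A permutation that acts on each $L_a$ with sign $P_a$ induces an isomorphism $G[\alpha]\to G[\alpha+\partial P]$.

Conversely, an isomorphism $G[\alpha]\to G[\alpha']$ maps chains to chains and preserves positions. It therefore maps groups to groups, and the chains at $x$ to the chains at a vertex $x'$, where $x\mapsto x'$ is bijective. It shifts the signs of all orderings of $L_a$ by some $P_a$. Hence $\alpha'(x')=\alpha(x)+\partial P(x)$, and summing gives $\sum\alpha'=\sum\alpha$. For a fixed vertex $y_0$, the graphs $G_0=G[0]$ and $G_1=G[1_{y_0}]$ are thus non-isomorphic.

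**Lemma 1.** *Let $D$ be the set of edges $a$ such that $\chi$ is injective on $L_a$. If $|D|+3(k+1)<\eta N/2$ and $y$ lies in the giant of $X-D$, then $(G[0],\chi)\equiv_k(G[1_y],\chi)$.*

*Proof.* For each $a\notin D$, fix a transposition of two equally labeled leaves in $L_a$. For $P\subseteq E(X)\setminus D$, let $\tau_P$ be the product of these transpositions over $a\in P$.

Partition the vertices of the augmented graphs into *cells*. Each group is a cell and *closes* its edge. The events at a vertex of $X$ form a cell that closes its three edges. The remaining nodes form a cell that closes nothing. Let $F$ be the set of edges closed by pebbled cells.

Duplicator maintains a vertex $x$ in the giant of $X-(D\cup F)$ and a set $P\subseteq E(X)\setminus D$ with $\partial P=1_x+1_y$. Every pebbled vertex $v$ of $G[0]$ is paired with $\tau_P(v)$. Initially $x=y$ and $P=\emptyset$.

This position is a partial isomorphism. Indeed, $\tau_P$ is a label-preserving isomorphism onto $G[1_x+1_y]$, which agrees with $G[1_y]$ outside the events at $x$. None of these events is pebbled, because $x$ is not isolated in $X-(D\cup F)$.

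Lifting a pebble preserves the invariant. For each cell $Z$, Duplicator picks a vertex $x_Z$ in the giant that remains when the edges closed by $Z$ are also deleted. She picks a path $Q$ from $x$ to $x_Z$ in $X-(D\cup F)$ and sets $P_Z=P\triangle Q$. Then $\tau_{P_Z}$ agrees with $\tau_P$ on all pebbled vertices, and it maps $Z$ onto the corresponding cell of $G[1_y]$. She plays the bijection that equals $\tau_{P_Z}$ on each $Z$. If Spoiler chooses a vertex in $Z$, the invariant holds with $x_Z$ and $P_Z$. ∎

*Proof of Theorem 2.* In both cases below, a sufficiently small $\varepsilon$ ensures $N\ge4$ and $3(k+1)\le\eta N/4$.

For (1), take $b=q+1$. Then $D=\emptyset$ for every $q$-labeling, and Lemma 1 applies with $y=y_0$.

For (2), take $b=\lceil\lambda\sqrt q\rceil+1$. An edge belongs to $D$ with probability at most $e^{-b(b-1)/(2q)}\le e^{-\lambda^2/2}$. For a large constant $\lambda$, Markov's inequality gives $|D|<\eta N/4$ with probability at least $3/4$.

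For each such $D$, fix $y$ in the giant of $X-D$. A path from $y$ to $y_0$ in $X$ yields a group-preserving isomorphism $\sigma_D:G[1_y]\to G_1$. Set $\chi'=\chi\circ\sigma_D^{-1}$, and set $\chi'=\chi$ for all other $D$. This map preserves $D$, so it permutes the labelings. Lemma 1 completes the proof. ∎

## B Proof of the Upper Bounds

### B.1 Event Colors

A *term* is a nested tuple or multiset of nodes. Permutations of $V$ act on terms. Define $\operatorname{col}_0(u,v;t)=(u,v)$ and
$$\operatorname{col}_{r+1}(e)=\big(\{\!\{\operatorname{col}_r(e)\}\!\},\ \{\!\{\operatorname{col}_r(f):f\to e\}\!\},\ \{\!\{\operatorname{col}_r(f):e\to f\}\!\}\big).$$
Let $M_r(G)$ be the multiset of $\operatorname{col}_r(e)$ over all events. We use the following elementary tool. It rests on the interval structure familiar from bipartite permutation graphs [19].

**Lemma 2.** *If $G$ and $H$ have the same nodes and $M_r(G)=M_r(H)$ for all $r$, then $G\cong H$.*

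*Proof.* Choose $r$ such that the color partition of the events of both graphs is stable. Events of one color have the same endpoints, and hence distinct timestamps within each graph. Fix every node, and map the $i$-th event of each color in $G$ to the $i$-th event of that color in $H$, in time order.

Consider colors $P,Q$ joined by an arc. In both graphs, each $P$-event has the same number $\alpha>0$ of successors in $Q$, and each $Q$-event has the same number $\beta>0$ of predecessors in $P$. The successor sets are intervals in time order, with nondecreasing left ends. Index $1$ is covered $\beta$ times, so the first $\beta$ intervals equal $[1,\alpha]$, and no other interval meets $[1,\alpha]$. Repeating this shows that, in both graphs, $i\to j$ if and only if $\lceil i/\beta\rceil=\lceil j/\alpha\rceil$. ∎

The colors refer to node identities. The task is to recover them from few labels.

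### B.2 States and Runs

Let $d$ be a sufficiently large absolute constant. *Definable* means definable in $C^d$. We allow infinite conjunctions, which does not change equivalence of finite structures. To *mark* a vertex is to give it a private unary predicate. We use three standard facts.

- The $C^d$-type of a vertex is definable, as is the transitive closure of a definable binary relation.
- A definable unary or binary relation can be used as an atom without additional variables. In particular, the choice of $d$ below is not circular.
- If two structures are $C^{j+p}$-equivalent, then any $p$ marks in the first can be matched by marks in the second so that the results are $C^j$-equivalent.

Fix $G$ and an integer $s\ge9$.

**Definition 3 (State).** A *state* $\mathfrak S$ is an expansion of $G^{\rm aug}$ by unary and binary relations. It includes a partition of $V$ into linearly ordered *blocks* of at most $s$ nodes, given by an equivalence relation and rank predicates. Some blocks are *named* by private predicates, and the others are *free*. A block is represented by its first node, its *root*. A *class* is a maximal set of free blocks whose roots have the same $C^d$-type. A state is *normal* if every class has at least $s$ blocks.

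The labeling is not part of a state. Old relations are always retained, so types only become finer. Blocks of one class have equal size. In a normal state,

**(N)** every nonempty definable set of free blocks has at least $s$ members.

To *normalize* a state, repeatedly choose a class with fewer than $s$ blocks and name each of its blocks. Such a class is called a *batch*.

For a normal state, let $\Gamma\le\operatorname{Sym}(V)$ consist of the permutations that permute blocks within classes, preserve ranks, and fix all nodes of named blocks. Write $(y\,z)$ for the swap of two blocks of one class, allowing $y=z$.

For a term $x$, the condition $(y\,z)x=x$ is an equivalence relation on each class. Let $\operatorname{supp}(x)$ be the set of free blocks that are equivalent to at most half of their class. At most one equivalence class can exceed half. Consequently:

- **(S1)** Every $\gamma\in\Gamma$ that fixes each block of $\operatorname{supp}(x)$ fixes $x$. For all $\gamma\in\Gamma$, we have $\operatorname{supp}(\gamma x)=\gamma\operatorname{supp}(x)$.
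- **(S2)** If $S$ contains less than half of each class and all swaps outside $S$ fix $x$, then $\operatorname{supp}(x)\subseteq S$.

A term is *narrow* if $|\operatorname{supp}(x)|<s/4$. A normal state is *$r$-narrow* if $\operatorname{col}_j(e)$ is narrow for all events $e$ and all $j\le r$. Since $s\ge9$, every normal state is $0$-narrow.

**Observation 1.** *Let $\gamma,\gamma'$ be products of at most two swaps whose blocks are given by variables. Then $\gamma\operatorname{col}_r(f)=\gamma'\operatorname{col}_r(g)$ is expressible with a number of variables independent of $r$, $s$ and $G$.*

For $r=0$, compare the blocks and ranks of the endpoints. For the inductive step, say that corresponding multisets have equal size and that each member of the first has the same multiplicity in both. The event variables are reused at each level. It follows that supports and multiplicities of colors are also expressible with boundedly many variables.

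We allow three *steps* on a normal state. Each is followed by normalization.

- **Mark** one vertex of $G^{\rm aug}$.
- **Reveal** the predicates $\{e:\operatorname{col}_r(e)\in\Gamma x\}$, for every $r$ such that the state is $r$-narrow and every $x$ with $|\operatorname{supp}(x)|\le1$.
- **Merge** classes $C,D$, possibly equal. This requires a definable equivalence relation on $C\cup D$ in which every part meets both $C$ and $D$, has at least two blocks, and has at most $s$ nodes. Each part becomes one free block, with an order that extends the old orders.

Let $\nu(C)$ count the nodes of a class $C$. The potential of a normal state is
$$\Phi=\sum_C\left(\frac{\nu(C)+2|C|}{s}-1\right).$$
Each summand is at least $2$, and $\Phi\le3n/s$. Suppose a class is not merged, $\nu'$ of its nodes end up in named blocks, and the rest splits into $j\ge0$ classes. Its contribution then falls by at least
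$$\nu'/s+\max(j-1,0).\tag{1}$$
A merge of $i\in\{1,2\}$ classes reduces the number of blocks by at least $is/2$. If some merged block stays free, their contribution falls by at least $i-(i-1)=1$. Otherwise it falls by at least $2$.

A *probe* is a sequence of at most five mark or reveal steps. A *run* starts by normalizing the partition into free singletons. While some probe lowers $\Phi$ by at least $1/4$, or ends in a state that admits a merge, the run performs that probe and, in the second case, the merge. The last state is *terminal*. There are at most $12n/s$ iterations, and hence at most $60n/s$ marks.

The orders of merged blocks will be specified in B.5. All other choices follow a fixed rule that depends only on the current state.

### B.3 Terminal States Are Symmetric

**Lemma 3.** *Let $\mathfrak S'$ arise from a terminal state $\mathfrak S$ by a probe.*

- **(T1)** *The newly named blocks contain fewer than $s/4$ nodes in total.*
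- **(T2)** *The blocks of each class of $\mathfrak S$ that remain free form one class of $\mathfrak S'$.*
- **(T3)** *If the probe has at most four steps, then each definable relation between classes $C,D$ of $\mathfrak S'$, possibly equal, holds for all pairs of distinct blocks or for none.*

*Proof.* (T1) and (T2) follow from (1).

Suppose $\rho$ violates (T3), and ignore pairs of equal blocks. After complementing if necessary, $\rho$ is nonempty and holds for at most half of the pairs. Types determine degrees, so $\rho$ is biregular.

Mark the root of any $y\in C$. At least $(s-1)/2\ge s/4$ blocks of $D\setminus\{y\}$ are unrelated to $y$, so one of them stays free by (T1). By (T2), every block related to $y$ gets named. Thus all out-degrees are below $s/4$. The same argument applies to in-degrees.

Now mark the root of any block of $C\cup D$. This block gets named. By (N), whenever a block is named, so are all its in- and out-neighbors under $\rho$. Its whole weak component therefore gets named, and has fewer than $s/4$ nodes by (T1). Each component meets both $C$ and $D$ and has at least two blocks. So $\mathfrak S'$ admits a merge, a contradiction. ∎

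The next lemma is the core of the upper bound. Its supports, swaps and unqualified classes are those of $\mathfrak S$.

**Lemma 4.** *Let $\mathfrak S$ be terminal and $r$-narrow, and let $\mathfrak S_1$ arise by at most one mark step. Let $A$ be a set of events definable in $\mathfrak S_1$, and put $\mu(x)=|\{f\in A:\operatorname{col}_r(f)=x\}|$. Then $\mu((y\,y')x)=\mu(x)$ for every term $x$ and all $y,y'$ in a common class of $\mathfrak S_1$.*

*Proof.* Call a term *near* if it has the form $(u\,u')\operatorname{col}_r(f)$ for some event $f$. Near terms are narrow. Call $(x,y)$ *bad* if $x$ is near and $\mu((y\,z)x)\ne\mu(x)$ for at least $s/4$ blocks $z$ in the class of $y$. Representing near terms by triples $(f,u,u')$, we can express badness in $\mathfrak S_1$ by Observation 1.

*Step 1: no block that is free in $\mathfrak S_1$ occurs in a bad pair.* Suppose one does, and let $C$ be its class. For a set $J$ of blocks, put
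$$Y(J)=\{y\in C:\text{ some bad pair }(x,y)\text{ has }J\subseteq\operatorname{supp}(x)\}.$$
By (N) in $\mathfrak S_1$, we have $|Y(\emptyset)|\ge s$. Choose $J$ inclusion-maximal with $|Y(J)|\ge s/2$.

The set $J$ lies in the support of some near term $(u\,u')\operatorname{col}_r(f)$. Mark $f$ and the roots of $u,u'$ to obtain $\mathfrak S_2$. That support is now definable and has fewer than $s$ blocks. By (N), all its blocks are named, so $J$ is definable.

Perform a reveal step to obtain $\mathfrak S_3$. Let $C_2\supseteq C_3$ be the classes of $\mathfrak S_2$ and $\mathfrak S_3$ that remain of $C$. The set $Y(J)$ is definable in $\mathfrak S_2$ and meets $C_2$ by (T1), so it contains $C_2$. Pick $y\in C_3$ and a bad pair $(x,y)$ with $J\subseteq\operatorname{supp}(x)$.

Suppose $\operatorname{supp}(x)$ contains a block $z\ne y$ that is free in $\mathfrak S_2$. The relation "$y'\in Y(J\cup\{z'\})$" is definable in $\mathfrak S_2$ and holds for $(y,z)$. By (T3), $Y(J\cup\{z\})\supseteq C_2\setminus\{z\}$. Since $z\notin J$, this contradicts maximality.

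Let $\Gamma_2$ and $\operatorname{supp}_2$ denote the group and supports of $\mathfrak S_2$. By (S2), $\mathfrak S_2$ is $r$-narrow and $\operatorname{supp}_2(x)\subseteq\{y\}$. If this support is empty, then $(y\,z)x=x$ for all $z\in C_2$. Otherwise, by (S1), $(y\,z)x$ is the unique term in $\Gamma_2x$ with support $\{z\}$. In that case,
$$\mu((y\,z)x)=|\{g\in A:\operatorname{col}_r(g)\in\Gamma_2x,\ z\in\operatorname{supp}_2(\operatorname{col}_r(g))\}|.$$
The reveal step makes this number definable from $z$ in $\mathfrak S_3$.

In both cases $\mu((y\,z)x)$ is constant on $C_3$, and it equals $\mu(x)$ at $z=y$. But $|C\setminus C_3|<s/4$ by (T1). So $(x,y)$ is not bad, a contradiction.

*Step 2: invariance.* By symmetry we may assume $\mu(x)>0$, so $x$ is a color. The claim is trivial if $y=y'$ or if neither block lies in $\operatorname{supp}(x)$.

Suppose only $y$ lies in $\operatorname{supp}(x)$, and let $x'=(y\,y')x$. Neither $(x,y)$ nor $(x',y')$ is bad. After excluding three sets of fewer than $s/4$ blocks each, we find $z\notin\operatorname{supp}(x)$ in the class of $y$ with
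$$\mu((y\,z)x)=\mu(x),\qquad \mu((y'\,z)x')=\mu(x').$$
The permutations $(y\,z)$ and $(y'\,z)(y\,y')$ agree on $\operatorname{supp}(x)$. Hence $(y\,z)x=(y'\,z)x'$, and $\mu(x)=\mu(x')$.

If both blocks lie in the support, choose $z\notin\operatorname{supp}(x)$ in their $\mathfrak S_1$-class. Apply $(y\,z)$, $(y\,y')$ and $(y'\,z)$ in this order. Each swap falls under the previous case, and their product is $(y\,y')$. ∎

**Corollary 1.** *For every $r$, a terminal state is $r$-narrow and $M_r(G)$ is $\Gamma$-invariant.*

*Proof.* Suppose the state is $r$-narrow. Mark an event $e$ and apply Lemma 4 to $\{e\}$, to its predecessors, and to its successors. By (T2), every swap of blocks that remain free fixes $\operatorname{col}_{r+1}(e)$. This color is therefore narrow by (T1) and (S2), and induction proves the first claim. For the second, apply Lemma 4 to the set of all events, without a mark. ∎

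### B.4 Recovering the Graph from Labels

Let $\chi$ take values in a linearly ordered set. The *word* of a block is the sequence of its labels. We say that $\chi$ *fits* a run if:

- **(L1)** $\chi$ is strictly increasing along every block;
- **(L2)** the blocks of each batch have distinct words;
- **(L3)** every class of every normal state of the run has at least $s/2$ distinct words.

The *kind* of a free block is its class together with its word. A set of free blocks is *rainbow* if their kinds are distinct. Let $\Gamma_\chi\le\Gamma$ be the subgroup that preserves kinds.

**Lemma 5.** *Consider an $r$-narrow state in which every class has at least $s/2$ words. For $j\le r$ and every narrow term $x$ with rainbow support, there is a formula $\varphi_{j,x}(e)$ over the state and $\chi$ that expresses $\operatorname{col}_j(e)\in\Gamma_\chi x$. With blocks, names, classes and labels fixed, the formula is valid for every temporal graph on $V$ whose colors up to round $r$ are narrow.*

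*Proof.* Use the false formula if $x$ does not have the shape of a round-$j$ color. For $j=0$, specify the rank and the name or kind of each endpoint, and whether the endpoints share a block.

For the step from $j$ to $j+1$, write $x=(X_1,X_2,X_3)$ and $S=\operatorname{supp}(x)$. We may assume that all members of the $X_i$ are narrow, since otherwise the false formula works.

First require that $S_e=\operatorname{supp}(\operatorname{col}_{j+1}(e))$ is rainbow and has the same kinds as $S$. Then some $\gamma\in\Gamma_\chi$ maps $S_e$ onto $S$. Write $\gamma\operatorname{col}_{j+1}(e)=(X'_1,X'_2,X'_3)$. By (S1), it remains to test whether $X'_i=X_i$ for each $i$.

Both multisets are invariant under the subgroup $\Gamma_S$ of $\Gamma$ that fixes each block of $S$. Call a narrow term $w$ *visible* if $S\cup\operatorname{supp}(w)$ is rainbow. Since this union has fewer than $s/2$ blocks, every narrow term has a visible $\Gamma_S$-translate. It thus suffices to compare multiplicities of visible terms.

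For visible $w$, let $O_w$ be the set of visible terms in $\Gamma_\chi w$. A kind-preserving permutation that takes $w$ to a visible term fixes each block of $\operatorname{supp}(w)\cap S$, and it maps the rest of $\operatorname{supp}(w)$ outside $S$. Hence $O_w$ lies in one $\Gamma_S$-orbit.

Let $E_1,E_2,E_3$ be $\{e\}$, the predecessors of $e$, and its successors. The multiplicity of $w$ in $X'_i$ is then
$$\frac1{|O_w|}\,\big|\{f\in E_i:\varphi_{j,w}(f)\text{ and }S_e\cup\operatorname{supp}(\operatorname{col}_j(f))\text{ is rainbow}\}\big|.$$
The formula requires this number to equal the multiplicity of $w$ in $X_i$, for all $i$ and all visible $w$. ∎

**Proposition 1.** *If $\chi$ fits a run with $p$ marks, then $\chi$ $(p+d)$-certifies $G$.*

*Proof.* By induction along the run, every relation is definable from $G^{\rm aug}$, $\chi$ and the marks. A block of a batch is identified by its class and its word, by (L2). A merge uses a definable equivalence relation, and (L1) gives the new ranks. A revealed predicate is a union of sets definable by Lemma 5, using (L3).

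Let $(G,\chi)\equiv_{p+d}(H,\psi)$. Match the marks in $H$ and evaluate the same definitions there. This gives an expansion of $(H^{\rm aug},\psi)$ that is $C^d$-equivalent to the labeled terminal state. Its nodes are therefore partitioned into ordered blocks, with corresponding named blocks and the same number of blocks of each kind. Rename the nodes of $H$ so that all these data coincide with those of $G$.

By Observation 1, one can express that all colors of round $r$ are narrow and that every swap fixes $M_r$. Both statements hold for $G$ by Corollary 1, so they hold for $H$.

By (L3), each narrow term has a $\Gamma$-translate $x$ with rainbow support. In either graph, its multiplicity in $M_r$ is the number of events satisfying $\varphi_{r,x}$, divided by $|\Gamma_\chi x|$. These numbers agree. Thus $M_r(G)=M_r(H)$ for all $r$, and Lemma 2 gives $G\cong H$. ∎

### B.5 Proof of Theorem 3

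**Chosen labels.** If $q<45$, mark all $n$ nodes. Lemma 2 then gives $K(n,q)\le n+1$. Otherwise let $s=\lfloor q/5\rfloor$.

Order each merged block by concatenating the old orders. Every block of the run is then an interval of a *final block*, meaning a block of the terminal state. Give each final block $B$ an offset $o(B)\in\{0,\dots,4s\}$ and put
$$\chi(v)=o(B)+\operatorname{rank}_B(v)\in[5s]\qquad(v\in B).$$
Choose the offsets uniformly at random, subject to being distinct within each batch. Then (L1) and (L2) hold. We show that (L3) holds with positive probability.

Call a class $C'$ a *successor* of $C$ if it belongs to the next normal state and shares a node with $C$. Some block of $C'$ then contains the root of a $C$-block, say at rank $j$. This property is definable, so every block of $C'$ has it. The node of rank $j$ has the label of the root plus $j-1$. Hence the roots of $C$ have at least as many distinct labels as those of $C'$. It therefore suffices to obtain $s/2$ distinct root labels in each class without a successor.

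Such a class either belongs to the terminal state or has all its nodes named in the next step. Define its *region* as its node set, together with the nodes of its partner if that step merges it. The partner then has no successor either. Distinct regions are disjoint. Each is a union of final blocks and contains every batch that it meets. Offsets in different regions are thus independent, and each region serves at most two classes.

Two distinct nodes have equal labels with probability at most $1/(4s)$. Among $s$ roots of a class, the expected number of equally labeled pairs is below $s/8$. By Markov's inequality, these roots have fewer than $s/2$ labels with probability below $1/4$. Each region succeeds with positive probability, so a fitting labeling exists. Proposition 1 gives
$$K(n,q)\le60n/s+d=O(1+n/q).$$

**Random labels.** Let $s=\max(9,\lceil\sqrt q\rceil)$. Draw independent uniform values $U_v\in(0,1]$, put $\chi(v)=\lceil qU_v\rceil$, and order every merged block by $U$.

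A given initial segment of the run occurs exactly when $U$ orders each of its current blocks as prescribed. The order statistics of an independent uniform sample are independent of its ranking. Conditional on the run so far, the words of the current blocks are therefore independent, and each is a sorted list of independent uniform labels.

In particular, two current blocks have equal words with conditional probability at most $1/q$. To see this, expose all but one label of the two unsorted lists. At most one value of the last label makes them equal as multisets.

Fix an enumeration of $V$. The *sample* of a class in a normal state consists of its first $s$ blocks, ordered by their roots. Two blocks *compete* if they ever lie in a common batch or sample.

Batches give at most $ns$ competing pairs. Classes of unmerged blocks only shrink or split, so a block that enters a sample stays in one until it is named or merged. Two blocks that share a sample thus already did so when the later of them first entered one. At most $2n$ blocks ever exist, so samples give at most $2ns$ pairs. Applying the conditional bound when each pair first competes, the expected number of competing pairs with equal words is at most $3ns/q$.

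Let $T$ contain the roots of these pairs, and every node that shares its label with another node of its final block. Conditioning on the whole run bounds the expected number of the latter by $ns/q$. Hence $\mathbb E|T|\le7ns/q$.

Put $\chi^*(v)=(\chi(v),U_v)$ for $v\in T$ and $\chi^*(v)=(\chi(v),0)$ otherwise, ordered lexicographically. Almost surely, $\chi^*$ fits the run. It is definable from $\chi$ and $|T|$ marks. By Proposition 1 and Markov's inequality, with probability at least $1/2$ the labeling $\chi$ certifies $G$ in dimension at most
$$60n/s+14ns/q+d=O(1+n/\sqrt q).\qquad∎$$

## C Proof of Theorem 4

Let $V=[n]$. For each pair $p=\{a,b\}$ with $a<b$, fix a node $c_p\notin p$. Given a binary vector $x$ indexed by the pairs, build a walk $w_x$ as follows. Start with $1\,2\cdots n$. For each pair $p$ in a fixed order, append $c_p\,a\,c_p$ if $x_p=0$ and $c_p\,b\,c_p$ if $x_p=1$. Omit the first $c_p$ if it repeats the preceding node. These omissions do not depend on $x$.

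For $i\in\{0,1\}$, let $G_i$ have one chain for each walk in
$$W_i=\Big\{\sigma(w_x):\sigma\in\operatorname{Sym}(V),\ \sum_p x_p\equiv i\pmod 2\Big\}.$$
A walk determines $\sigma$ through its first $n$ nodes, and then determines $x$. So $W_0$ and $W_1$ are disjoint. Both are invariant under $\operatorname{Sym}(V)$. An isomorphism would give a permutation taking $W_0$ to $W_1$, and hence $G_0\not\cong G_1$.

Suppose $\chi(a)=\chi(b)$ with $a\ne b$. The *trace* of a walk is obtained by replacing $a$ and $b$ by one common symbol. Flipping the coordinate $\sigma^{-1}\{a,b\}$ of $x$ defines a trace-preserving bijection $W_0\to W_1$.

In both graphs, give $a$ and $b$ a common color and every other node its own color. Color each event by its position and the trace of its walk. This coloring refines $\chi$, and every color occurs equally often in both graphs.

The color of an event determines the colors of its in- and out-neighbors. A node other than $a,b$ is the tail of all events of a given color or of none, according to the trace. If the trace has the common symbol at the tail, then $a$ and $b$ are each the tail of exactly half of these events, because $(a\,b)$ induces a color-preserving automorphism. The same holds for heads. The coloring is therefore stable on the disjoint union of the two augmented graphs, which proves $(G_0,\chi)\equiv_1(G_1,\chi)$.

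It follows that $K(n,q)>1$ for $q<n$. For $q\ge n$, choose an injective labeling. Any $\equiv_1$-equivalent labeled graph has the same labels, each used once. After identifying equally labeled nodes, the two graphs have the same multisets $M_r$, so Lemma 2 gives $K(n,q)=1$. ∎
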